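# SHARP ACCURACY LIMITS FOR VALIDATED BYZANTINE-ROBUST FEDERATED LEARNING UNDER ARBITRARY CLIENT SELECTION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trial-function defenses score client updates on trusted server data. The recent method RaP extends them to general client selection and adds periodic synchronizations with all clients. We determine what these synchronizations buy. Suppose that the honest gradients and the gradient of a smooth trial function lie within squared distance $\delta_1\|\nabla f\|^2+\delta_2$ of the true gradient, and that every cohort contains an honest client. For $\delta_1<1/2$, any squared gradient norm above $2\delta_2/(1-2\delta_1)$ can be reached without synchronizing.

We prove that this threshold is exact when $\delta_1\le 3/7$, cohorts need not have an honest majority, and Byzantine clients number at least half the honest ones plus one cohort. The lower bounds hold in sufficiently high dimension, for all randomized servers that access the trial function through yes/no questions and noisy gradients. Below the threshold, no fixed number of synchronizations suffices, even for convex trial functions. For non-convex trial functions, we determine the required number up to absolute constants, down to the accuracy $\delta_2/(1-\delta_1)$ that no method can beat.

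## 1 INTRODUCTION

Consider $M=G+B$ clients, of which an unknown set $\mathcal G$ of size $G$ is honest and $B$ are Byzantine. The server seeks a point with $\|\nabla f(x)\|\le\varepsilon$, where

$$f(x)=\frac1G\sum_{m\in\mathcal G}f_m(x),\qquad x\in\mathbb R^d. \tag{1}$$

In each round, a selection rule admits $C$ clients, at least $\widetilde G\ge1$ of them honest. Such a cohort may lack an honest majority, so the server checks the uploads against a trial function $\hat f$.

RaP (Anonymous, 2027) also collects accumulated gradients from every client at the end of each epoch. We call this a *synchronization*. It helps in the reported experiments, but the analysis treats the accumulated term as a perturbation. That analysis assumes a convex $\hat f$ and $\delta_1\le1/6$, and its communication bound has the prefactor $M^2/C$. It leaves open whether synchronization is ever necessary.

To state the answer, let $\rho(e)=\sqrt{\delta_1e^2+\delta_2}$ be the heterogeneity radius at gradient norm $e$. Put $\alpha=\min\{1,(G-\widetilde G)/\widetilde G\}$. For $s\in\{0,\alpha\}$, define

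$$\Gamma_s(e)=e^2-(1+s^2)\rho(e)^2,\qquad \varepsilon_s^2=\frac{(1+s^2)\delta_2}{1-(1+s^2)\delta_1},$$

with $\varepsilon_s=\infty$ if the denominator is not positive. We write $\Gamma_s=\Gamma_s(\varepsilon)$, so that $\Gamma_s>0$ exactly when $\varepsilon>\varepsilon_s$. Let $L$ and $\Delta$ be the smoothness constant and initial gap of $\hat f$.

**Our contributions.** Assume $\delta_1\le3/7$, $C\ge2\widetilde G$ and $B\ge\lceil G/2\rceil+C$. For the validating servers of Section 3.1, in high dimension, the number of synchronizations needed for success probability $2/3$ is as follows.

| Accuracy | Smooth $\hat f$ | Smooth convex $\hat f$ |
|---|---|---|
| $\varepsilon>\varepsilon_\alpha$ | $0$ | $0$ |
| $\varepsilon_0<\varepsilon<\varepsilon_\alpha$ | $\Theta(\alpha^2\varepsilon^2\Delta L/\Gamma_0^2)\pm1$ | at least logarithmic in $\Delta L/\varepsilon^2$ |
| $\varepsilon<\varepsilon_0$ | impossible | impossible |

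- We identify the exact accuracy $\varepsilon_\alpha$ of validated learning without synchronization. The squared biases of the cohort and of the trial function add. Admitting more honest clients does not lower this threshold until more than half of them are admitted.
- We give matching bounds between the two thresholds when $\hat f$ need not be convex. For $\alpha=1$, the requirement jumps from zero to $\Theta(\Delta L/\varepsilon^2)$ at $\varepsilon_\alpha$.
- We show that the fresh step of RaP alone reaches every accuracy above $\varepsilon_\alpha$, with stochastic gradients and unavailable clients. Its bound needs no convexity and has no factor of $M$.

## 2 RELATED WORK

**Trial functions.** Validation on server data appears in Zeno (Xie et al., 2019) and FLTrust (Cao et al., 2021). In our notation, Bant (Molodtsov et al., 2026) has squared error floor $3\delta_2$ for $\delta_1\le1/12$. Uncompressed Grad-BANT (Shestakov et al., 2026) has floor $2\delta_2/(1-\delta_1)$ under full participation. These are upper bounds for particular methods. RaP states no floor in $\delta_2$. However, a term $3\gamma\delta_2/2$ in the proof of its Theorem F.5 disappears at the last averaging step. Proposition 3.7 shows that a floor is necessary.

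**Client selection.** Without attackers, biased gradient descent on a smooth $f$ has floor $\alpha^2\delta_2/(1-\alpha^2\delta_1)$ (Ajalloeian & Stich, 2020). Yang et al. (2024) prove an impossibility result for incomplete participation and study server data as a remedy. RaP's correction follows Bylinkin et al. (2025). Our threshold exceeds both the floor from selection alone and the floor $\varepsilon_0^2$ from validation alone.

**Lower bounds.** Byzantine error floors are usually proved by indistinguishability (Karimireddy et al., 2022; Allouah et al., 2023). Those results involve neither a trial function nor a selection rule. We combine their idea with randomly rotated chains (Woodworth & Srebro, 2016; Carmon et al., 2020) and the smooth frontier indicator of Arjevani et al. (2023). Our convex chain adapts the square root of a well-conditioned quadratic used by Kornowski & Shamir (2022). Prescribing gradients through small, fast oscillations goes back to Nash (1954). The new ingredients are the two families in Appendix A.5, which exhaust the heterogeneity bound.

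## 3 METHODOLOGY

### 3.1 ALGORITHM DESIGN

**Protocol.** The server knows all numerical parameters and may randomize. In a *round*, it broadcasts a point and the selected clients upload gradients there. In a *synchronization*, all clients upload their gradients at all points broadcast so far. Honest gradients are exact unless stated otherwise, and Byzantine uploads are arbitrary.

A synchronization reveals at least as much as RaP's accumulated sums. Our algorithm needs only the gradients at the latest point. Two consecutive RaP epoch boundaries, one round apart, supply these.

**Validating servers.** The server accesses $\hat f$ through two kinds of *validation query*:

1. any yes/no question about $\hat f$, answered correctly;
2. a sample from $\mathcal N(\nabla\hat f(x),\sigma_0^2I)$ at a chosen $x$, where $\sigma_0>0$ is fixed.

The first kind covers trial losses, trust scores and optimized aggregation weights at any finite precision. The second models a trusted gradient that is informative in each fixed direction but noisy as a whole. We write $Q\ge1$ for a bound on the total number of rounds and validation queries.

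Some restriction on access is needed for the clients to matter. With exact gradients of $\hat f$, the server could approach $\varepsilon_0$ alone. Our lower bounds also cover servers with unlimited access to $\hat f$ whose broadcasts and output stay in the span of the uploads, such as Algorithm 1 of RaP started at $0$.

**Validated step.** For a subspace $V$ and $\mu>0$, the routine $\mathrm{Step}(V,\mu)$ fixes a $\frac12$-net of the unit sphere of $V$, of size at most $5^{\dim V}$. It asks for a net vector $u$ with $\langle\nabla\hat f(x),u\rangle\ge\mu/2$. If one exists, it replaces $x$ by $x-\frac{\mu}{2L}u$ and *succeeds*. This takes $O(1+\dim V)$ questions.

> **Algorithm 1** Synchronization on demand
>
> 1. Set $x=0$. If $\varepsilon>\varepsilon_\alpha$, set $\mu_1=\Gamma_\alpha/(4\varepsilon)$. Otherwise set $\mu_1=\Gamma_0/(8\varepsilon)$ and $\mu_2=\Gamma_0/(4\alpha\varepsilon)$.
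> 2. Run a round at $x$, and let $V_1$ be the span of its uploads. If $\mathrm{Step}(V_1,\mu_1)$ succeeds, repeat this line.
> 3. If $\varepsilon>\varepsilon_\alpha$, output $x$.
> 4. Synchronize, and let $V_2$ be the span of the gradients reported at $x$. If $\mathrm{Step}(V_2,\mu_2)$ succeeds, go to line 2. Otherwise output $x$.

### 3.2 THEORETICAL ANALYSIS

**Assumption 3.1.** The trial function is $L$-smooth, and $\hat f(0)-\inf\hat f\le\Delta$.

**Assumption 3.2.** For some $\delta_1\ge0$ and $\delta_2>0$, all $x$ and all $m\in\mathcal G$,

$$\|\nabla f_m(x)-\nabla f(x)\|\le\rho(\|\nabla f(x)\|),\qquad \|\nabla\hat f(x)-\nabla f(x)\|\le\rho(\|\nabla f(x)\|).$$

These are RaP's smoothness and heterogeneity conditions, with its sampling error $\zeta(N)$ set to zero. As in that paper, client losses are differentiable but need not be convex or $L$-smooth. Our hard instances use this freedom.

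#### 3.2.1 CONVERGENCE RESULTS

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $\varepsilon>\varepsilon_0$, Algorithm 1 outputs a point with $\|\nabla f(x)\|\le\varepsilon$.*

*(i) If $\varepsilon>\varepsilon_\alpha$, it uses no synchronization and at most $1+128\varepsilon^2\Delta L/\Gamma_\alpha^2$ rounds.*

*(ii) Otherwise, it uses at most $1+128\alpha^2\varepsilon^2\Delta L/\Gamma_0^2$ synchronizations and $1+512\varepsilon^2\Delta L/\Gamma_0^2$ rounds.*

The next statement sharpens the usual descent analysis of trial-function methods.

**Proposition 3.4.** *Let Assumptions 3.1 and 3.2 hold and $\varepsilon>\varepsilon_\alpha$. Suppose that, given the past and the cohort, each selected honest client has an unbiased gradient of variance at most $\sigma^2$ and independently responds with known probability $q_m\ge q$. Run RaP with mixing parameter $\theta=0$ and stepsize $\gamma=q\Gamma_\alpha/(2L(6\varepsilon^2+\sigma^2))$. Then*

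$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\varepsilon^2\qquad\text{for}\qquad T\ge\frac{8\Delta L(6\varepsilon^2+\sigma^2)}{q\Gamma_\alpha^2}.$$

#### 3.2.2 LOWER BOUNDS

For an integer $J\ge2$, consider the condition

$$C\ge J\widetilde G,\qquad B\ge(J-1)\lceil G/2\rceil+C. \tag{2}$$

For $J=2$ and small cohorts, it requires slightly more than a third of the clients to be Byzantine. Below, an *instance* consists of losses satisfying Assumptions 3.1 and 3.2, a selection rule and an attack. The constant $d_0$ may depend on every parameter except $Q$ and $d$.

**Theorem 3.5 (convex trial function).** *Let $\delta_1\le3/7$ and $\varepsilon_0<\varepsilon<\varepsilon_\alpha$, and let (2) hold. There is $c'>0$, depending only on $\delta_1$, $\alpha$ and $\delta_2/\varepsilon^2$, with the following property. If $d\ge d_0Q$ and*

$$K+1\le c'\ln\frac{\Delta L}{8\varepsilon^2},$$

*then for every validating server with at most $K$ synchronizations there is an instance with convex $\hat f$ on which $\Pr(\|\nabla f(x_{\rm out})\|\le\varepsilon)\le1.1/J$.*

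In particular, $\mathbb E\|\nabla f(x_{\rm out})\|^2\ge(1-1.1/J)\varepsilon^2$. For $\delta_1\le 3/7$, the floor in Proposition 3.4 therefore cannot be lowered by any synchronization-free guarantee that is uniform in $B$, $C$ and $d$.

**Theorem 3.6 (smooth trial function).** *There is an absolute constant $c>0$ with the following property. Let $\delta_1\le3/7$ and $\varepsilon_0<\varepsilon<\varepsilon_\alpha$, and let (2) hold with $J=2$. If $d\ge d_0Q$ and*

$$K+1\le c\,\frac{\alpha^2\varepsilon^2\Delta L}{\Gamma_0^2},$$

*then for every validating server with at most $K$ synchronizations there is an instance on which $\Pr(\|\nabla f(x_{\rm out})\|\le\varepsilon)\le0.55$.*

This matches Theorem 3.3(ii), including the dependence on $\alpha$ and the divergence as $\varepsilon\downarrow\varepsilon_0$. A standard indistinguishability argument covers the remaining range.

**Proposition 3.7.** *Let $\delta_1\ge0$ and $\varepsilon<\varepsilon_0$, and let (2) hold. For every server, even one that knows $\hat f$ and always synchronizes, some instance with convex $\hat f$ has $\Pr(\|\nabla f(x_{\rm out})\|\le\varepsilon)\le1/J$.*

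The threshold has a geometric source. In the basic hard instance, $\nabla f$ has two orthogonal components. One has length $\alpha\rho$. The trial function sees it, but the selected clients do not report it. The other has length $\rho$. The selected clients report it, but the trial function cannot tell it from a forgery. Together they give $\|\nabla f\|^2=(1+\alpha^2)\rho^2$.

The attack itself is mild. The cohort never changes, and every Byzantine client reports the true gradient of a fixed loss.

## 4 CONCLUSION AND FUTURE WORK

Under the conditions of our lower bounds, synchronization improves the attainable accuracy from $\varepsilon_\alpha$ to $\varepsilon_0$, and no further. Three questions remain. For convex trial functions the thresholds are exact, but we only place the cost between them between logarithmic and linear in $\Delta L$. We do not determine the synchronization-free threshold for $\delta_1>3/7$. We also do not treat the smaller class in which every client loss is smooth and convex.

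## A THEORETICAL ANALYSIS

### A.1 NOTATION

For $z\in\mathbb R^D$, the vector $z_{\le k}$ keeps the first $k$ coordinates and sets the rest to zero. We use three smooth auxiliary functions, with a small parameter $\tau>0$.

- The cutoff $\omega$ is nonincreasing, equals $1$ on $(-\infty,1/4]$, and equals $0$ on $[1/3,\infty)$.
- The function $\chi$ satisfies $\chi(s)=s$ on $[-\tau,\tau]$ and $|\chi'|\le1$, and vanishes outside $[-4\tau,4\tau]$.
- The function $\psi$ vanishes on $[-\tau,\tau]$ and satisfies $0\le\psi'\le1$ and $|\psi(s)-s|\le2\tau$. The map $\Psi$ applies $\psi$ coordinatewise.

### A.2 GENERAL INEQUALITIES AND LEMMAS

For any vectors $F,p,g$,

$$2\langle p,g\rangle\ge\|F\|^2-\|F-p\|^2-\|F-g\|^2, \tag{3}$$

because the difference of the two sides is $\|F-p-g\|^2$.

The honest deviations $\nabla f_m-\nabla f$ sum to zero. Hence the mean $\bar g$ of any $s\ge\widetilde G$ honest gradients satisfies, with $e=\|\nabla f\|$,

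$$\|\bar g-\nabla f\|\le\min\{1,(G-s)/s\}\,\rho(e)\le\alpha\rho(e). \tag{4}$$

We next construct a chain $H$ together with a small function $S$. Subtracting $S$ conceals the next coordinate of the chain.

**Proposition A.1.** *Let $D\ge1$ and $0<\eta\le1/4$. There are two Lipschitz, $L_0$-smooth functions $H$ on $\mathbb R^D$. One is $C^\infty$, with $L_0$ absolute and $\Delta_0=4D$. The other is convex, with $L_0=2$ and $\Delta_0=(5/\eta)^D$. For each of them and all small $\tau$, there is a $C^1$ function $S$ such that:*

*(a) $\inf H\le0$ and $H(0)-\inf H\le\Delta_0$. The quantity $\langle\nabla H(z),z\rangle$ is bounded below, and $\|\nabla H(z)\|\ge1$ whenever $z_D<1$.*

*(b) $\|\nabla S\|\le1+\eta$, $S=0$ when $z_D>1/3$, and $\sup|S|\to0$ as $\tau\to0$.*

*(c) If $0\le k<D$ and $|z_i|<\tau$ for all $i>k$, then $H(z)=H(z_{\le k+1})$ and $(H-S)(z)=(H-S)(z_{\le k})$.*

*Proof. The non-convex chain.* Let $\varphi(s)=1-\omega(s/3)$, which is $0$ for $s\le3/4$ and $1$ for $s\ge1$. Choose a smooth $\Phi:\mathbb R\to[0,4]$ with $0\le\Phi'\le1$, where $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. Choose a smooth $\Omega\ge0$ with $-1\le\Omega'\le0$, where $\Omega=0$ on $[-1/2,\infty)$ and $\Omega'=-1$ on $(-\infty,-1]$. With $z_0=1$, set

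$$H(z)=\sum_{i=1}^D\big[\Omega(z_i)-\varphi(z_{i-1})\Phi(z_i)\big],\qquad S(z)=-\sum_{i=1}^D\varphi(z_{i-1})\chi(z_i)\prod_{l>i}\omega(z_l).$$

The Hessian of $H$ is tridiagonal with bounded entries. Also $H\ge-4D$ and $H(0)\le0$. Each partial derivative is

$$\partial_iH=\Omega'(z_i)-\varphi(z_{i-1})\Phi'(z_i)-\varphi'(z_i)\Phi(z_{i+1}),$$

without the last term for $i=D$. It is bounded, nonpositive, and zero for $z_i\ge2$. Thus $H$ is Lipschitz and $z_i\partial_iH$ is bounded below. At the first index with $z_i<1$, we have $\partial_iH\le\Omega'(z_i)-\Phi'(z_i)\le-1$. This proves (a).

The $i$th term of $S$ is supported where $z_{i-1}\ge3/4$ and $z_l\le1/3$ for all $l\ge i$. These closed sets are disjoint. Each term has size at most $4\tau$ and gradient norm at most $1+o(1)$ as $\tau\to0$. This proves (b).

Under the hypothesis of (c), all terms with $i\ge k+2$ vanish, and those with $i\le k$ depend only on $z_{\le k}$. Term $k+1$ of $H-S$ equals $-\varphi(z_k)(\Phi(z_{k+1})-z_{k+1})=-\varphi(z_k)\Phi(0)$. This proves (c).

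*The convex chain.* Let $\kappa=\eta/5$ and $(Ez)_i=z_i-\kappa z_{i-1}$, now with $z_0=0$. Let $\mathrm{hub}(s)$ equal $s^2/2$ for $s\le1$ and $s-1/2$ otherwise. Set

$$H(z)=\frac{\mathrm{hub}\big(\mathrm{dist}(Ez-5\kappa^{1-D}e_1,\,[-1,1]^D)\big)}{1-\kappa},\qquad S(z)=\omega(z_D)\big(H(z)-H(\Psi(z))\big).$$

The function $\mathrm{hub}\circ\mathrm{dist}$ is the Moreau envelope of the distance to the cube. It is convex and $1$-smooth. Its gradient has norm at most $1$, with equality at distance at least $1$. The singular values of $E$ lie in $[1-\kappa,1+\kappa]$. So $H$ is convex and $2$-smooth, with $\|\nabla H\|\le1+\eta/2$, $\inf H=0$ and $H(0)\le\kappa^{-D}$. Convexity gives $\langle\nabla H(z),z\rangle\ge-H(0)$.

If the distance is at most $1$, then

$$z_D=\sum_i\kappa^{D-i}(Ez)_i\ge5-\frac2{1-\kappa}>1.$$

Hence $\|\nabla H\|\ge1$ when $z_D<1$, which proves (a). Uniformly as $\tau\to0$, we have $S\to0$ and $\nabla S=\omega(z_D)(I-\Psi'(z))\nabla H(z)+o(1)$. This proves (b). Under the hypothesis of (c), the coordinates $(Ez)_i$ with $i\ge k+2$ lie in $[-1,1]$, and $H-S=H\circ\Psi$. Both identities follow. ∎

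We now embed the chain in a way that allows unbounded queries. Write $x=(v,y)\in\mathbb R^{d-1}\times\mathbb R$ and $z=U^\top v$, where $U$ has orthonormal columns $u_1,\dots,u_D$. Let $W_0$ be smooth and zero on $(-\infty,0]$, with $0\le W_0''\le1$ and $W_0''=1$ on $[1,\infty)$. Define

$$\beta=\omega\!\left(\frac{\|v\|}{8R}\right),\qquad W=W_0(\|v\|-R),\qquad \bar H=\beta H(z)+W,\qquad \bar S=\beta S(z).$$

**Proposition A.2.** *For large $R$ and small $\tau$, chosen independently of $d$ and $U$:*

*(a) $\bar H$ is $(L_0+2)$-smooth, has initial gap at most $\Delta_0$, and is convex if $H$ is.*

*(b) $\|\nabla\bar H\|\ge1-\eta$ if $z_D<1$, and $\|\nabla\bar H\|\ge R/2$ if $\|v\|\ge2R$.*

*(c) $\|\nabla\bar S\|\le1+2\eta$.*

*Proof.* The cutoff $\beta$ varies only for $2R\le\|v\|\le3R$. There $H=O(R)$, $\nabla\beta=O(1/R)$ and $\nabla^2\beta=O(1/R^2)$, with constants depending only on $H$. So $\nabla(\beta H)=O(1)$ and, almost everywhere,

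$$\nabla^2(\beta H)=\beta U\nabla^2H\,U^\top+O(1/R),$$

with no error term outside this shell. The function $W$ is nonnegative, convex and $1$-smooth. For $\|v\|\ge2R$, it satisfies $\nabla^2W\succeq I/3$ and $\|\nabla W\|\ge R-1$. Together with $\bar H\ge\inf H$, these facts give (a), and (b) for $\|v\|\ge2R$.

For $\|v\|\le2R$, we have $\nabla\bar H=U\nabla H+tv$, where $t\ge0$ and $t=0$ unless $\|v\|\ge R$. Let $\langle\nabla H,z\rangle\ge-c_H$. If $z_D<1$, then

$$\|\nabla\bar H\|^2\ge1-2tc_H+t^2R^2\ge1-c_H^2/R^2.$$

This completes (b). Part (c) follows from Proposition A.1(b). ∎

### A.3 PROOFS OF THE CONVERGENCE RESULTS

*Proof of Theorem 3.3.* A successful $\mathrm{Step}(V,\mu)$ lowers $\hat f$ by at least $\mu^2/(8L)$. Every round except the last leads to a successful step. Every synchronization except the last leads to one with $\mu=\mu_2\ge\mu_1$. This gives the stated counts.

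If $\mathrm{Step}(V,\mu)$ fails, the projection of $p=\nabla\hat f(x)$ onto $V$ has norm below $\mu$. Suppose that the output has $F=\nabla f(x)$ with $e=\|F\|>\varepsilon$. Then $\rho(e)<e$, so the mean $\bar g\in V_1$ of the selected honest gradients has norm at most $2e$.

In case (i), inequalities (3) and (4) give

$$\Gamma_\alpha(e)\le2\langle p,\bar g\rangle\le4e\mu_1=e\,\Gamma_\alpha(\varepsilon)/\varepsilon.$$

In case (ii), $F-\bar g\in V_2$. Applying (3) with $g=F$ gives

$$\Gamma_0(e)\le2\langle p,\bar g\rangle+2\langle p,F-\bar g\rangle\le4e\mu_1+2\alpha e\mu_2=e\,\Gamma_0(\varepsilon)/\varepsilon.$$

Both are impossible, because $\Gamma_s(e)/e$ is strictly increasing when $\varepsilon_s<\infty$. ∎

*Proof of Proposition 3.4.* With $\theta=0$, RaP minimizes $\hat f(x-\gamma\sum_mw_mv_m)$ over the simplex. Here $v_m$ is the upload divided by $q_m$, or zero if nothing arrives. Uniform weights on the selected honest clients are feasible. The resulting direction has mean $\bar g$ and, by Jensen's inequality, second moment at most $(4e^2+2\delta_2+\sigma^2)/q$, where $e=\|\nabla f(x)\|$. By smoothness, (3) and (4),

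$$\mathbb E\hat f(x^+)\le\hat f(x)-\frac\gamma2\Gamma_\alpha(e)+\frac{L\gamma^2}{2q}(4e^2+2\delta_2+\sigma^2).$$

Let $\mathcal E$ be the average in the statement. Summing over rounds and using $\delta_2\le\varepsilon^2$ gives

$$\Big(1-(1+\alpha^2)\delta_1-\frac{4L\gamma}q\Big)(\mathcal E-\varepsilon^2)\le-\Gamma_\alpha+\frac{2\Delta}{\gamma T}+\frac{L\gamma}q(6\varepsilon^2+\sigma^2)\le0.$$

The first factor is positive, since $4L\gamma/q\le\Gamma_\alpha/(3\varepsilon^2)$. ∎

### A.4 REDUCTION TO HARD FAMILIES

Call $x$ *$k$-regular* if $\|v\|\ge3R$ or if $|z_i|<\tau$ for all $i>k$. A *hard family* consists of $h=a\bar H$, with $a>0$, and $C^1$ functions $F_j,g_j$ for $1\le j\le J$. Each is a function of $(z,\|v\|,y)$ whose formula does not depend on $d$ or $U$. We require:

- **(P1)** Everywhere, $\|\nabla F_j-\nabla h\|\le\rho(\|\nabla F_j\|)$ and $\|\nabla F_j-\nabla g_j\|\le\alpha\rho(\|\nabla F_j\|)$.
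- **(P2)** Near a $k$-regular point, with $k<D$, replacing $z$ by $z_{\le k}$ leaves $g_j$ unchanged. Replacing it by $z_{\le k+1}$ leaves $h$ and $F_j$ unchanged.
- **(P3)** At a $(D-1)$-regular point, $\|\nabla F_j\|\le\varepsilon$ for at most one $j$.

**Proposition A.3.** *Suppose that a hard family exists with $D=K+1$, that (2) holds, and that $d\ge d_0Q$. For every validating server with at most $K$ synchronizations, there are client losses, a selection rule and an attack such that Assumption 3.2 holds with $\hat f=h$ and the success probability is at most $1.1/J$.*

*Proof. The clients.* Let $P_0=\lfloor\max\{G-2\widetilde G,0\}/2\rfloor$. Give the loss $h$ to $P_0$ shared clients. For each $j$, form a group of $G-P_0$ further clients:

- $\widetilde G$ clients have loss $g_j$;
- $\min\{\widetilde G,G-\widetilde G\}=\alpha\widetilde G$ clients have loss $F_j+(F_j-g_j)/\alpha$;
- $P_0$ clients have loss $2F_j-h$;
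- the remaining client, if there is one, has loss $F_j$.

Each group has at most $\lceil G/2\rceil+\widetilde G$ members. By (2), at least $C-J\widetilde G$ clients are left over. Give them the loss $g_1$. The cohort always consists of the $\widetilde G$ holders of $g_j$ in each group and $C-J\widetilde G$ leftover clients. Every client reports its true gradient.

In *world $j$*, the honest set is group $j$ together with the shared clients. Their mean loss is $F_j$, so (P1) gives Assumption 3.2. The cohort contains $\widetilde G$ honest clients. The server's view is identical in all worlds.

*Progress along the chain.* Draw $U$ uniformly at random. Let $\mathcal A$ be the event that some broadcast or output, made after exactly $k$ synchronizations, is not $k$-regular.

First consider a null experiment. It answers every yes/no question with a fair coin, and every gradient query with a sample from $\mathcal N(a\nabla W(x),\sigma_0^2I)$. Couple it with a simulation that, after $k$ synchronizations, computes round uploads from $z_{\le k}$ and the next synchronization from $z_{\le k+1}$. By (P2), the two agree up to and including the first irregular point.

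In the simulation, a point chosen after $k$ synchronizations depends on $U$ only through $u_1,\dots,u_k$. Given these, each later column is uniform on the unit sphere of a space of dimension at least $d-D$. For a uniform unit vector $u\in\mathbb R^n$ and a fixed unit vector $w$, we have $\Pr(|\langle u,w\rangle|\ge t)\le2e^{-nt^2/2}$ (Ball, 1997). Irregular points have $\|v\|<3R$, so

$$p_0:=\Pr\nolimits_{\rm null}(\mathcal A)\le2(Q+1)D\exp\!\left(-\frac{(d-D)\tau^2}{18R^2}\right).$$

The real and null experiments differ only in the validation answers. Given $U$ and the past, each answer contributes Kullback–Leibler divergence at most

$$I_0=\max\Big\{\ln2,\ \frac{a^2\sup\|\nabla(\beta H)\|^2}{2\sigma_0^2}\Big\},$$

which is bounded independently of $d$. The chain rule and data processing give

$$\Pr\nolimits_{\rm real}(\mathcal A)\,\ln(1/p_0)\le QI_0+\ln2.$$

For $d\ge d_0Q$ with $d_0$ large, it follows that $\Pr_{\rm real}(\mathcal A)\le0.1/J$.

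Outside $\mathcal A$, the output is $(D-1)$-regular and succeeds in at most one world by (P3). Averaging over $j$ and $U$ proves the claim. ∎

For a server that stays in the span of the uploads, $\mathcal A$ never occurs. By induction and (P2), its points after $k$ synchronizations have $v\in\mathrm{span}(u_1,\dots,u_k)$.

### A.5 PROOFS OF THE LOWER BOUNDS

**Scaling.** Replace every function $\phi$ by $r\ell\,\phi(\cdot/\ell)$, where $\ell=ra(L_0+2)/L$. This multiplies gradients by $r$ and makes $h$ $L$-smooth. Assumption 3.1 then holds provided that

$$(ra)^2(L_0+2)\Delta_0\le\Delta L. \tag{5}$$

We may therefore work *in units of $r$*, with $\varepsilon/r$ and $\delta_2/r^2$ in place of $\varepsilon$ and $\delta_2$.

We always take $R$ so large that $aR/2>2\varepsilon+\sqrt{\delta_2}$. Property (P1) gives $\|\nabla h\|\le2\|\nabla F_j\|+\sqrt{\delta_2}$. By Proposition A.2(b), property (P3) is then automatic for $\|v\|\ge2R$.

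The first family works all the way up to $\varepsilon_\alpha$.

**Proposition A.4.** *Let $\delta_1\le3/7$ and $\varepsilon_0<\varepsilon<\varepsilon_\alpha$. For either chain and all $D$ and $J$, a hard family exists in some units $r$ with $(ra)^2\le2\Gamma_0$. The parameter $\eta$ depends only on $\delta_1$, $\alpha$ and $\delta_2/\varepsilon^2$.*

*Proof.* Define $a_0\in(0,\alpha)$ by $\varepsilon^2=(1+a_0^2)\rho(\varepsilon)^2$, and let $a=\min\{\alpha,\sqrt2a_0\}$. Take $r$ slightly below $\rho(\varepsilon)$. Then $(ra)^2\le2\Gamma_0$ and, in units of $r$,

$$\varepsilon^2<1+a^2,\qquad \delta_2>1-(1+a^2)\delta_1. \tag{6}$$

Choose smooth periodic functions $w_1,\dots,w_J$ with $|w_j|\le\eta$ and $|w_j'|\le1$, such that at every point $|w_j'|=1$ for all but at most one $j$. Shifted triangle waves, with corners rounded on disjoint intervals, have these properties. Define

$$b_j=\beta\,\omega(z_D)\,w_j'(y),\qquad A_j=\frac{1+b_j^2}2,$$

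$$g_j=a(\bar H-\bar S)+\beta\,\omega(z_D)\,w_j(y),\qquad F_j=g_j+aA_j\bar S.$$

Property (P2) follows from Proposition A.1(c).

We check (P1) and omit the index $j$. Near points with $z_D\ge1$, we have $F=g=h$. So assume $z_D<1$. Take $\tau$ so small that $|\bar S|\,\|\nabla A\|\le\eta$. With absolute implied constants,

$$\nabla F=\big(a(\nabla\bar H-(1-A)\nabla\bar S),\ b\big)+O(\eta).$$

The choice of $A$ gives $(1-A)^2+b^2=A^2$. Proposition A.2 and $a\le\alpha\le1$ now yield

$$\|\nabla F-\nabla h\|\le A+O(\eta),\qquad \|\nabla F-\nabla g\|\le\alpha\big(A+O(\eta)\big),$$

$$\|\nabla F\|^2\ge a^2A^2+b^2-O(\eta). \tag{7}$$

Since $b^2=2A-1$ and $1/2\le A\le1$,

$$\delta_1(a^2A^2+b^2)+1-(1+a^2)\delta_1-A^2=(1-A)\big[(1+A)(1-\delta_1a^2)-2\delta_1\big]\ge0.$$

Indeed, the bracket is at least $\frac32\cdot\frac47-\frac67=0$. For small $\eta$, the slack in (6) absorbs the error terms. This proves (P1).

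At a $(D-1)$-regular point with $\|v\|\le2R$, we have $|b_j|=A_j=1$ for all but at most one $j$. For those $j$, (6) and (7) give $\|\nabla F_j\|>\varepsilon$. This proves (P3). ∎

Near $\varepsilon_0$, we tilt the waves toward $\nabla h$. The resulting cross term lets a much flatter trial function support the same error, so the chain can be longer.

**Proposition A.5.** *Let $\delta_1\le3/7$ and $0<\varepsilon^2-\varepsilon_0^2\le\alpha^2\varepsilon_0^2/240$. For the non-convex chain, all $D$ and $J=2$, a hard family exists in units $r=\varepsilon_0$, with $ra=60(\varepsilon^2-\varepsilon_0^2)/(\alpha\varepsilon_0)$.*

*Proof.* In these units, $\delta_2=1-\delta_1\ge4/7$ and $a=60(\varepsilon^2-1)/\alpha$. Let $\lambda=\alpha/4$, so that $a\le\lambda$, and take $\eta=1/8$. Define

$$t=\|\nabla\bar H\|,\qquad N=\sqrt{1+\lambda^2t^2},\qquad \nu=\frac{(\lambda\nabla\bar H,\,1)}N,\qquad m=\langle\nabla h,\nu\rangle=\frac{a\lambda t^2}N.$$

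*Admissible slopes.* Fix $\delta'\in(1/2,\delta_2)$. The real solutions $s$ of

$$s^2\le\delta_1\|\nabla h+s\nu\|^2+\delta' \tag{8}$$

form an interval. Write its left endpoint as $-s_*$, so that $s_*\ge\sqrt{\delta'}>0.7$. Because $m\ge0$, the interval contains $[-s_*,s_*]$. The number $s_*$ is a smooth function of $t^2$, determined by

$$(1-\delta_1)s_*^2+2\delta_1ms_*=\delta_1a^2t^2+\delta'.$$

Since $\delta_1/(1-\delta_1)\le3/4$, this equation gives $s_*\le N$ and $s_*^2\ge\delta'/\delta_2-\frac32ms_*$. If $t\ge1/2$, then $m\ge a\lambda/5=3(\varepsilon^2-1)$, and so

$$\|\nabla h+s_*\nu\|^2\ge s_*^2+2ms_*\ge\frac{\delta'}{\delta_2}+1.05(\varepsilon^2-1)>\varepsilon^2. \tag{9}$$

The last inequality holds once $\delta'$ is close enough to $\delta_2$.

*The functions.* For small $\xi>0$, choose smooth periodic $w_1,w_2$ with $|w_j|\le\xi$ and $|w_j'|\le1$, such that at every point one of the two derivatives equals $1-\xi$. A sawtooth with slopes $1-\xi$ and $-1$ rises for more than half its period. Rounding its corners and shifting by half a period gives such a pair.

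Expanding $\|\nabla\bar H\|^2$ expresses it as a smooth function of $(z,\|v\|)$ on $\|z\|\le\|v\|$, with a formula independent of $d$. The same therefore holds for

$$\Lambda(z,\|v\|)=\beta\,\omega(z_D)\,s_*/N\in[0,1].$$

Put $\Lambda_\tau=\Lambda(\Psi(z),\|v\|)$. Its gradient is bounded independently of $\tau$, and $\Lambda_\tau\to\Lambda$ uniformly as $\tau\to0$. With $\vartheta=\lambda\bar H+y$, define

$$F_j=h+\Lambda_\tau w_j(\vartheta),\qquad g_j=h-a\bar S+\Lambda_\tau w_j(\vartheta-\lambda\bar S).$$

Property (P2) follows from Proposition A.1(c) and the definition of $\Psi$.

For $\|v\|\ge3R$, we have $F_j=g_j=h$. Elsewhere,

$$\nabla F_j=\nabla h+\beta\,\omega(z_D)\,w_j'(\vartheta)\,s_*\nu+o(1),$$

$$\nabla F_j-\nabla g_j=\big(a+\lambda\Lambda_\tau w_j'(\vartheta-\lambda\bar S)\big)\nabla\bar S+o(1).$$

The errors can be made uniformly small by choosing first $\xi$ and then $\tau$.

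The coefficient of $\nu$ lies in $[-s_*,s_*]$. Thus (8) and $\delta'<\delta_2$ give the first half of (P1). The second difference has norm at most $2\lambda\cdot\frac54+o(1)=\frac58\alpha+o(1)$, which is below $\alpha\sqrt{\delta_2}$. This gives the second half.

At a $(D-1)$-regular point with $\|v\|\le2R$, we have $\beta\,\omega(z_D)=1$ and $t\ge7/8$. One of the two worlds has $w_j'(\vartheta)=1-\xi$. For that world, (9) gives $\|\nabla F_j\|>\varepsilon$. This proves (P3). ∎

*Proof of Theorem 3.5.* Use Proposition A.4 with the convex chain and $D=K+1$. Since $(ra)^2\le2\varepsilon^2$, condition (5) holds if $8\varepsilon^2(5/\eta)^D\le\Delta L$. Take $c'=1/\ln(5/\eta)$. The trial function is convex by Proposition A.2(a), and Proposition A.3 gives the claim. ∎

*Proof of Theorem 3.6.* Use the non-convex chain, and recall that $\Gamma_0=(1-\delta_1)(\varepsilon^2-\varepsilon_0^2)$.

If $\varepsilon^2-\varepsilon_0^2\le\alpha^2\varepsilon_0^2/240$, Proposition A.5 gives $(ra)^2=O(\Gamma_0^2/(\alpha^2\varepsilon^2))$. Otherwise $\Gamma_0\ge\frac47\cdot\frac{\alpha^2\varepsilon^2}{241}$, and Proposition A.4 gives $(ra)^2\le2\Gamma_0=O(\Gamma_0^2/(\alpha^2\varepsilon^2))$. The constants are absolute in both cases.

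Since $\Delta_0=4(K+1)$, condition (5) holds for a small absolute $c$. Proposition A.3 with $J=2$ gives the claim. ∎

*Proof of Proposition 3.7.* Choose $r\in(\varepsilon,\varepsilon_0)$. Set $h=0$ and $F_j=g_j=r\,w_j(y)$, with the waves from Proposition A.4. Every $s\in[0,r]$ satisfies $s\le\rho(s)$, so (P1) holds. Assign the losses as in Proposition A.3. The trial function and all uploads are the same in the $J$ worlds, while each point is $\varepsilon$-stationary in at most one of them. ∎
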